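# On the Checkpoint Threshold of Attention Backward Passes

Claude

*Autonomous unpublished manuscript*

## Abstract

Training language models on long inputs requires gradients of attention, whose cost grows quadratically with the sequence length $n$. Li et al. determined the I/O complexity of the $d\times d$ weight gradient, on the premise that the backward pass recomputes all attention scores. We determine how much the forward pass must save for that bound to fail. A checkpoint of $nd^2$ words allows a backward pass with $O(nd^2)$ operations and I/Os. Every checkpoint of $(1-\epsilon)nd^2$ words leaves both costs quadratic in $n$. The lower bound is unconditional: it allows an arbitrary checkpoint function and arbitrary smooth operations on exact reals. For standard matrix multiplication and $n>d^2$, we give matching I/O bounds for every checkpoint size, in both small and large caches. We also find the threshold for self-attention networks of every depth $L$. It is exactly $(L-1)d^3+d(d+1)/2$ words per token.

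## 1 Introduction

Large language models are trained on increasingly long inputs, and attention [VSP+17] is the component whose cost is quadratic in the input length $n$. Much of that cost comes from moving data between a cache of $M$ words and a slow memory. FlashAttention [DFE+22] reduces this traffic. Its forward pass saves only the output and one normalizer per token, and its backward pass recomputes the attention matrix. We call the data saved by the forward pass a *checkpoint*.

Saha and Ye [SY24] determined the I/O complexity of the forward pass under standard matrix multiplication. Li et al. [LLS+24] did the same for the gradient with respect to the $d\times d$ query-key weight matrix. For $d\le n$ and $M\le nd$, their bound is $\Theta(\beta n^2)$, where
$$\beta:=\min\{d^2/M,\ d/\sqrt M\}.$$
Their lower bound starts from the premise that the backward pass computes all $n^2$ scores. Whether it has to depends on the checkpoint, which leads to the question:

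> *How large must a checkpoint be before the attention backward pass stops being quadratic?*

### 1.1 Our Contributions

We find a sharp threshold. Our model (Definition 3.3) allows any function of the forward input as the checkpoint, and any smooth functions as operations.

**Theorem 1.1 (Main result, informal version of Theorems 4.1, 4.3 and 4.4).** *Let $m=d^2$ for the attention layer of [LLS+24]. Let*
$$m=(L-1)d^3+d(d+1)/2$$
*for an $L$-layer self-attention network with $d\ge2$. Fix $d,L,M,\sigma$, and allow a checkpoint of $\sigma n$ words. The optimal time and the optimal I/O complexity of the exact weight gradient are $O(n)$ if $\sigma\ge m$, and $\Theta(n^2)$ if $\sigma<m$.*

The term $(L-1)d^3$ is the size of the entire Jacobian of one output token with respect to the query-key weights of the earlier layers. Thus no encoding of that Jacobian saves even one word per token while keeping the backward pass subquadratic.

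When scores are computed by standard matrix multiplication, we obtain the whole tradeoff.

**Theorem 1.2 (Tight tradeoff, informal version of Theorems 4.1 and 4.2).** *Let $n>d^2$, $M\le nd$ and $0\le r\le n$. With a checkpoint of $rd^2$ words, the I/O complexity of standard algorithms for one layer is*
$$\Theta\big(\beta n(n-r)+r\min\{d^2,\beta n\}\big).$$

Here $d^2<\beta n$ holds exactly when $M<n$. So there is a second dividing point, $M=n$, besides the point $M=d^2$ of [SY24, LLS+24]. For standard algorithms:

- If $M\ge n$, no checkpoint improves on $\Theta(\beta n^2)$.
- If $M<n$, no checkpoint of $(1-\epsilon)nd^2$ words improves on it, for constant $\epsilon>0$.
- If $M<n$, a checkpoint of $nd^2$ words gives $\Theta(nd^2)$, and larger ones give nothing more. For $d^2\le M<n$, the gain is a factor $n/M$.

**Table 1.** Backward I/O complexity for long sequences. In the last two rows, $m$ is the depth-$L$ threshold.

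| Algorithms | Checkpoint size | I/O complexity | Reference |
|---|---|---|---|
| Standard, all scores recomputed | $O(nd)$ | $\Theta(\beta n^2)$ | [LLS+24] |
| Standard | $rd^2$ | $\Theta(\beta n(n-r)+r\min\{d^2,\beta n\})$ | Theorems 4.1, 4.2 |
| All | $(1-\epsilon)nd^2$ | $\Omega(\epsilon n^2/(dM))$ | Theorem 4.3 |
| All, depth $L$ | $(1-\epsilon)nm$ | $\Omega(\epsilon n^2/(Ld^2M))$ | Theorem 4.4 |
| All, depth $L$ | $nm$ | $O(nm)$ | Theorem 4.4 |

## 2 Related Work

**I/O Complexity of Attention.** The closest work is [LLS+24], which builds on [SY24] and on the red-blue pebble game [HK81]. Givans, Crawshaw and Liu [GCL26] extend the large-cache bound to second derivatives in a score-recomputation model. They note that their lower bound does not cover unrestricted nonlinear checkpoints. Our Lemma C.2 adapts the summation-tree count of [SY24] and the Loomis–Whitney argument of [ITT04].

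**Hardness of Attention.** Alman and Song [AS24] give almost-linear algorithms and conditional lower bounds for approximating the weight gradient. Saha et al. [SXYY26] prove unconditional bounds for evaluating transformers by circuits with exponentials and logarithms. Lin and Myrisiotis [LM26] extend those bounds to machines that branch. These two works also extract information from the derivatives of a program, but they allow no input-dependent preprocessing.

**Checkpointing and Preprocessing.** Checkpointing and the preaccumulation of Jacobians are standard in automatic differentiation [GW08]. It is also known that attention Jacobians contain covariance matrices; see, for example, [KPM21]. Our upper bounds combine these facts, and our main contribution is that the resulting checkpoint sizes are optimal. Counting parameters by transcendence degree goes back to Motzkin and Belaga [BCS97, Chapter 5]. Rank arguments for smooth computation go back to Abelson [Abe80]. Our lower bounds rule out a decomposition into a cheap matrix and a low-rank matrix, in the spirit of matrix rigidity [Val77].

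## 3 Preliminary

Rows of matrices are written as column vectors, and $e_c$ is the $c$-th unit vector. "Smooth" means $C^\infty$ on an open set. The cache size $M$ is at least a sufficiently large absolute constant.

### 3.1 Attention and Its Weight Gradient

**Definition 3.1 (One layer [LLS+24]).** The forward input is $x=(A_1,A_2,A_3,X,Y)$. Here $A_1,A_2,A_3\in\mathbb R^{n\times d}$ have rows $a_i,k_j,w_j$ respectively, and $X,Y\in\mathbb R^{d\times d}$. Put
$$s_{ij}=a_i^\top Xk_j,\qquad E_{ij}=\exp(s_{ij}),\qquad f_{ij}=\frac{E_{ij}}{\sum_{j'}E_{ij'}},\qquad O=fA_3Y.$$
Given an upstream gradient $u\in\mathbb R^{n\times d}$, the backward pass outputs $g(x,u)=\nabla_X\sum_iu_i^\top O_i$.

**Definition 3.2 (Deep self-attention).** Let $d\ge2$ and $x=(A^0,X_1,Y_1,\dots,X_L,Y_L)$. For $\ell\in[L]$, define $s^\ell,E^\ell,f^\ell$ as above with $A_1=A_2=A^{\ell-1}$ and $X=X_\ell$. Set
$$A^\ell=A^{\ell-1}+f^\ell A^{\ell-1}Y_\ell ,$$
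with rows $a_i^\ell$. The backward pass outputs $g(x,u)=\nabla_{X_1,\dots,X_L}\sum_iu_i^\top a_i^L$.

The weights and the input of each layer are available without counting toward the checkpoint. We call this data $\chi(x)$. Thus $\chi(x)=x$ for one layer, and $\chi(x)=(x,A^1,\dots,A^{L-1})$ for the deep network.

### 3.2 I/O Complexity with a Checkpoint

A *straight-line program* starts with its inputs in memory and with an empty cache of $M$ real words. Each step reads a word, writes a word, deletes a word, or applies a *gate* in the cache. A gate is any smooth function of at most two words. Outputs are written to memory. Reads and writes are called I/Os.

**Definition 3.3 (Algorithm).** An algorithm with checkpoint size $S$, time $T$ and I/O complexity $Q$ consists of:

- an arbitrary map $x\mapsto\tau(x)\in\mathbb R^S$;
- a countable family of straight-line programs, each with at most $T$ gates and $Q$ I/Os;
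- an arbitrary rule that selects, for each $(x,u)$, a program in the family that outputs $g(x,u)$ on input $(\chi(x),\tau(x),u)$.

The selection rule covers comparisons and data-dependent addressing at no cost. The map $\tau$ need not be continuous or efficiently computable.

### 3.3 Summation Trees

Let $(U,V)$ be either $(A_1X,A_2)$ or $(A_1,A_2X^\top)$. A *summation tree for $(i,j)$* is a binary tree of addition gates whose $d$ leaves are multiplication gates with operands $U_{ic},V_{jc}$, for $c\in[d]$. Its root has value $s_{ij}$.

**Definition 3.4 (Standard algorithm).** A one-layer algorithm is *standard* if its gates are constants, $+,-,\times,/$ and $\exp$, and in every run each $\exp$ gate is applied to the root of a summation tree.

The algorithms of [LLS+24] are of this kind. The definition does not require any particular score to be computed. It leaves the checkpoint and all other arithmetic unrestricted.

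## 4 Main Results

Throughout, $r:=\min\{n,S/d^2\}$.

### 4.1 Standard Algorithms

**Theorem 4.1 (Upper bound).** *If $S\ge nd^2$, there is a standard algorithm with $T,Q=O(nd^2)$. If $n>d^2$ and $M\le nd$, then for every $S$ there is a standard algorithm with*
$$Q=O\big(\beta n(n-r)+r\min\{d^2,\beta n\}\big).$$

**Theorem 4.2 (Matching lower bound).** *If $n>d^2$ and $M\le nd$, every standard algorithm has*
$$Q\ge\tfrac1{33}\big(\beta n(n-r)+r\min\{d^2,\beta n\}\big).$$

We build the full checkpoint with $O(\beta n^2d)$ I/Os, which is $d$ times the cost of a forward pass. So Theorem 4.1 does not accelerate a single training step. It lowers the total cost when many upstream gradients share one forward input.

### 4.2 General Algorithms

**Theorem 4.3 (General lower bound).** *Every one-layer algorithm satisfies*
$$\min\{5T,\ 14dMQ\}\ \ge\ n\,(n-S/d^2-2d-1).$$

The time bound is nearly tight even in $d$. By Coppersmith's theorem [Cop82], a matrix product with dimensions $d^6,d,d^6$, in any order, takes $O_\epsilon(d^{12+\epsilon})$ operations. Using it in Appendix B gives $T=O_\epsilon(d^\epsilon n(n-r+d^6))$ for $n\ge d^6$.

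### 4.3 Deep Self-Attention

**Theorem 4.4 (Threshold at every depth).** *Let $L\ge1$, $d\ge2$ and $m=(L-1)d^3+d(d+1)/2$. There is an algorithm for Definition 3.2 with $S=nm$ and $T,Q=O(nm)$. Every algorithm for it satisfies*
$$\min\{5T,\ 14Ld^2MQ\}\ \ge\ n\,(n-S/m-5m).$$

Theorem 1.1 follows, since ordinary backpropagation with recomputation costs $O(n^2)$ for fixed $d$ and $L$.

## 5 Technical Overview

**Upper Bound.** Row $i$ of the attention matrix enters $g$ only through a $d\times d$ covariance matrix $C_i$. Saving $C_i$ removes $n$ scores from the backward pass at the price of $d^2$ words.

**Lower Bound for Standard Algorithms.** For almost every input, the numbers $E_{ij}$ are algebraically independent. Differentiating a run with respect to $u$ recovers every $C_i$. If the run omits $h$ exponentials in row $i$, the checkpoint must supply $\min\{h,d^2\}$ independent numbers for that row. So omitting whole rows is optimal.

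**Lower Bound for General Algorithms.** A general program has no exponential gates to count, so we count the derivatives of its gates. We differentiate a second time, with respect to $x$. Sard's theorem makes this possible even when $\tau$ is discontinuous. The Jacobian of $(C_1,\dots,C_n)$ then agrees with a matrix $B$ modulo an $S$-dimensional subspace, and both are determined by $O(T)$ numbers. In block echelon form, that subspace can cover at most $S/d^2$ of the blocks $C_i$ completely. Each other block imposes almost $n$ independent linear equations on $f$.

**Lower Bound for Deep Networks.** We apply the same count to the last attention matrix. The difficulty is a rank condition, because the earlier layers couple all tokens. Algebraic independence lets us treat their attention weights as free variables. We choose these weights so that every token attends only to a few fixed tokens, which makes a large submatrix diagonal.

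## 6 Conclusion

The quadratic bound of [LLS+24] for the weight gradient can be lowered to linear, and the checkpoint size at which this happens is now known exactly at every depth. For standard algorithms we have the full I/O tradeoff. Our general one-layer I/O bound is within a factor $O(d^3)$ of the upper bound for long sequences, and we do not determine its exact dependence on $d$. All our lower bounds concern exact real computation and make no claim about approximate gradients.

# Appendix

**Roadmap.** Appendix A collects common tools. Appendices B, C, D and E prove Theorems 4.1, 4.2, 4.3 and 4.4, in that order.

## A Preliminary

### A.1 The Gradient in Covariance Form

For every partial derivative $\delta$,
$$\delta f_{ij}=f_{ij}\Big(\delta s_{ij}-\sum_{j'}f_{ij'}\,\delta s_{ij'}\Big).\tag{1}$$
For one layer, put $\bar k_i=\sum_jf_{ij}k_j$. Since $\nabla_Xs_{ij}=a_ik_j^\top$ and $u_i^\top O_i=\sum_jf_{ij}w_j^\top Yu_i$, equation (1) gives
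$$g=\sum_ia_i\,(C_iYu_i)^\top,\qquad C_i:=\sum_jf_{ij}(k_j-\bar k_i)w_j^\top.\tag{2}$$
In particular, the Jacobian of the first row of $g$ with respect to $u_i$ is $a_{i1}C_iY$.

### A.2 Generic Inputs

**Lemma A.1.** *Let $\mathbb K\subset\mathbb R$ be a countable field. In Definitions 3.1 and 3.2, for almost every $x$, the coordinates of $x$ and the entries of $E$ (respectively $E^1,\dots,E^L$) are algebraically independent over $\mathbb K$.*

*Proof.* A nonzero analytic function vanishes only on a null set, and there are countably many polynomials over $\mathbb K$. So it suffices to prove independence as functions of $x$. We use the classical fact that the functions $X\mapsto\exp\langle W,X\rangle$, for distinct matrices $W$, are linearly independent over the polynomials in $X$.

For one layer, a monomial $\prod_{i,j}E_{ij}^{c_{ij}}$ equals $\exp\langle A_1^\top cA_2,X\rangle$. For almost every $(A_1,A_2)$, distinct integer matrices $c$ give distinct $A_1^\top cA_2$. Hence, in any polynomial relation, the coefficient of each such monomial vanishes identically.

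For the deep network, induct on $\ell$. Neither $A^{\ell-1}$ nor $E^1,\dots,E^{\ell-1}$ depends on $X_\ell$. For $c\ne0$, the analytic function $(A^{\ell-1})^\top cA^{\ell-1}$ is not identically zero. Indeed, when all the matrices $Y_{\ell'}$ vanish, its $(1,2)$ entry is the bilinear form of $c$ on the first two columns of $A^0$. So the coefficient of each monomial in $E^\ell$ vanishes as a function, and by induction it is the zero polynomial. ∎

We call such an $x$ *generic*, with $\mathbb K=\mathbb Q$ unless stated otherwise. Row $i$ of $E$ generates the same field as its sum together with $f_{i1},\dots,f_{i,n-1}$. Hence a generic $x$ and the attention weights $f_{ij}$ with $j<n$, in all layers, are algebraically independent too.

### A.3 Differentiating a Run

**Lemma A.2.** *Let $G(y,t)$ be a smooth vector-valued map. For almost every $y$, every $t$ with $G(y,t)=0$ satisfies $\operatorname{im}\partial_yG(y,t)\subseteq\operatorname{im}\partial_tG(y,t)$.*

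*Proof.* For a set $I$ of coordinates of $G$, let $Z_I$ be the set where $G_I=0$ and $DG_I$ has rank $|I|$. This is a smooth manifold. By Sard's theorem, almost every $y$ is a regular value of the projection $(y,t)\mapsto y$ on every $Z_I$.

Take such a $y$ and a zero $(y,t)$ of $G$. Let $I$ index a basis of the rows of $DG(y,t)$. Then $(y,t)\in Z_I$, and the tangent space there is $\ker DG(y,t)$. By regularity, every $\dot y$ has a $\dot t$ with $\partial_yG\,\dot y+\partial_tG\,\dot t=0$. ∎

Each program computes a smooth map $\Phi$ on the open set where all its gates are defined.

**Lemma A.3.** *Fix an algorithm and $x$. For almost every $u$, the selected program satisfies $\partial_u\Phi(\chi(x),\tau(x),u)=\partial_ug(x,u)$.*

*Proof.* For a smooth scalar function $h$, the set $\{h=0,\ \nabla h\ne0\}$ is a hypersurface, so it is null. Apply this to each coordinate of $u\mapsto\Phi(\chi(x),\tau(x),u)-g(x,u)$, for each of the countably many programs. ∎

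Split a program into at most $\lceil Q/M\rceil$ consecutive *segments*, each with at most $M$ I/Os. A *value* is an input word or the result of a gate, with copies identified.

- A value is *incoming* for a segment if it appears in the cache during the segment but is not computed there.
- A value is *outgoing* if it is computed in the segment and remains in cache or memory at its end.

A segment has at most $2M$ values of each kind. Every value it computes is a smooth function of its incoming values.

**Lemma A.4.** *Fix a program, a point of its domain, and $p\ge1$ of its outputs. The first and second derivatives of these outputs at that point lie in a field generated over $\mathbb Q$ by at most $\min\{5T,14pMQ\}$ real numbers.*

*Proof.* A gate has at most two first and three second partial derivatives. The chain rule gives the bound $5T$.

If $Q<M$, the outputs are functions of at most $Q$ inputs, so $p(Q+Q^2)\le2pMQ$ numbers suffice.

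Otherwise there are at most $2Q/M$ segments. Let $\phi_k$ map the incoming values of segment $k$ to its outgoing values. The entries of all the $D\phi_k$, at most $4M^2$ per segment, determine the first derivatives polynomially. They likewise determine the Jacobian $D_k$ of the incoming values of segment $k$ with respect to the program's inputs. For an output $y$, the second-order chain rule gives
$$\nabla^2y=\sum_kD_k^\top H_{k,y}D_k,\qquad H_{k,y}=\sum_{v\text{ outgoing from }k}\frac{\partial y}{\partial v}\,\nabla^2\phi_{k,v},$$
where $\partial y/\partial v$ is taken through the later segments. Each $H_{k,y}$ is symmetric of order at most $2M$. So each segment contributes at most $4M^2+pM(2M+1)\le7pM^2$ generators. ∎

## B I/O Complexity Upper Bound

**Algorithm 1.** The checkpoint holds $C_i$ for all but $n'$ rows $i$.

1. Compute $q_i=X^\top a_i$ and $z_i=Yu_i$ for all $i$.
2. For each saved row, compute $y_i=C_iz_i$.
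3. For each other row, put $E_{ij}=\exp(q_i^\top k_j)$ and $\xi_{ij}=z_i^\top w_j$, and compute
$$y_i=\frac{\sum_jE_{ij}\xi_{ij}k_j}{\sum_jE_{ij}}-\frac{(\sum_jE_{ij}\xi_{ij})(\sum_jE_{ij}k_j)}{(\sum_jE_{ij})^2}.$$
4. Return $g=\sum_ia_iy_i^\top$.

**Lemma B.1 (Correctness and I/O complexity).** *Algorithm 1 is standard and correct. It can be run with $O((n-n')d^2+\beta nn'+(1+\beta)nd)$ I/Os.*

*Proof.* Step 3 also gives $y_i=C_iz_i$, so correctness follows from (2).

With square tiles, a standard matrix product of dimensions $a,b,c$ costs $O(abc/\sqrt M+ab+bc+ca)$ I/Os. So Steps 1 and 4 cost $O(nd+nd^2/\sqrt M+d^2)$. Step 2 costs $O((n-n')d^2)$. For $n\geq d$, the only case in which we use the I/O bound, the first cost is $O((1+\beta)nd)$.

Suppose $M\ge16d^2$. In Step 3, keep $q_i$, $z_i$ and the four running sums in cache for $\lfloor M/(16d)\rfloor$ rows, and stream all pairs $(k_j,w_j)$. This costs $O((1+n'd/M)nd)$.

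Suppose $M<16d^2$. Perform Step 3 as a constant number of products with dimensions $n',d,n$ in some order, together with entrywise operations and row sums. This costs $O(nn'd/\sqrt M+nd)$.

In both cases Step 3 costs $O(\beta nn'+nd)$. ∎

*Proof of Theorem 4.1.* With $n'=0$, the algorithm has $O(nd^2)$ gates, so it needs $O(nd^2)$ I/Os even with a constant cache.

Now let $n>d^2$ and $M\le nd$. If $\beta n\le d^2$, take $n'=n$. The cost is $O(\beta n^2)$, because $\beta n\ge d$. This equals the claimed bound.

If $\beta n>d^2$, take $n'=n-\lfloor r\rfloor$. Since $\beta\le d$, the cost is $O(\beta n(n-r)+nd^2)$. This suffices because $\beta n(n-r)+rd^2\ge nd^2$. ∎

The checkpoint can be built by running Step 3 on all rows with $z_i=e_c$, once for each $c\in[d]$.

## C Lower Bound for Standard Algorithms

Fix a standard algorithm, with $n>d^2$ and $M\le nd$. Let $\mathbb K$ be the countable field generated by its constants. Choose $x$ generic over $\mathbb K$, with the following additional property.

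**(P)** For both choices of $(U,V)$, in every run on $x$, each segment has at most $2M$ of the entries of $U$ and $V$ among the values that appear in its cache.

Almost every $x$ satisfies (P). To see this, fix a program, a segment, $2M+1$ of its values and $2M+1$ entries of $(U,V)$. Let $G(x,t)$ be the vector of those values, as a function of the incoming values $t$, minus the vector of those entries. When $X$ is invertible, $\partial_xG$ has rank $2M+1$, while $\partial_tG$ has rank at most $2M$. By Lemma A.2, $G(x,\cdot)$ has no zero for almost every $x$. There are countably many such maps $G$.

Choose $u$ as in Lemma A.3, with coordinates algebraically independent over $\mathbb K(x,E)$. Consider the run on $(x,u)$. Let $S'\le S$ be the number of checkpoint words it reads. Let $\mathcal E$ be the set of pairs $(i,j)$ whose scores it exponentiates.

**Lemma C.1 (Number of exponentials).** $|\mathcal E|\ge n(n-S'/d^2)$.

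*Proof.* Let $F=\mathbb K(x,u,(E_{ij})_{(i,j)\in\mathcal E})$. Let $F'$ be $F$ extended by the $S'$ checkpoint words read. Every value in the cache lies in $F'$, and so does every first derivative of a gate. By Lemma A.3 and (2), the entries of all the $C_i$ lie in $F'$. Their transcendence degree over $F$ is therefore at most $S'$.

Suppose row $i$ has $h_i$ pairs outside $\mathcal E$. Choose a set $J_i$ of $\min\{h_i,d^2\}$ of the corresponding columns. Regard $C_i$ as a rational function of indeterminates $x$ and $E_{i1},\dots,E_{in}$.

We claim that the matrices $\partial C_i/\partial E_{ij}$, for $j\in J_i$, are linearly independent. It suffices to check this at one point. Since $n>d^2$, there is an index $j_0\notin J_i$. Set $k_{j_0}=w_{j_0}=0$ and $E_{ij}=\mathbf 1[j=j_0]$. Then $\partial C_i/\partial E_{ij}=k_jw_j^\top$, and these can be taken to be distinct matrix units.

The Jacobian of $(C_1,\dots,C_n)$ in the variables $(E_{ij})_{j\in J_i}$ is block diagonal, so it has rank $\sum_i|J_i|$. By the Jacobian criterion for algebraic independence and the choice of $(x,u)$,
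$$S'\ge\sum_i\min\{h_i,d^2\}\ge\frac{d^2}n\sum_ih_i=\frac{d^2}{n}(n^2-|\mathcal E|).\qquad∎$$

**Lemma C.2 (I/Os per exponential).** $Q\ge\beta|\mathcal E|/32$.

*Proof.* By (2), $\partial g/\partial u_{ic}\ne0$ for every $i,c$ at a generic $x$. So the run reads all of $u$. Hence $Q\ge nd\ge M$, and there are at most $2Q/M$ segments.

Choose one summation tree for each pair in $\mathcal E$, and keep at least half of them that use the same $(U,V)$. The products $U_{ic}V_{jc}$ are distinct at a generic $x$, so these trees share no gates. Label their leaves by triples $(i,j,c)$, and fix a segment.

A tree computed entirely in the segment needs a full row of $U$ and a full row of $V$. By (P), there are at most $(2M/d)^2$ such trees. They have at most $4M^2/d$ leaves.

Any other tree with a leaf in the segment has an edge with exactly one endpoint computed there. It therefore contains an incoming or an outgoing value, so there are at most $4M$ such trees. Their leaves in the segment form a set of triples whose three coordinate projections have sizes at most $4M$, $2M$ and $2M$. The Loomis–Whitney inequality bounds the size of a set of triples by the square root of the product of its projection sizes, here $4M^{3/2}$.

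So a segment computes at most $4M^2/d+4M^{3/2}\le8Md/\beta$ leaves. Summing over segments gives $|\mathcal E|d/2\le16Qd/\beta$. ∎

*Proof of Theorem 4.2.* Put $r'=\min\{n,S'/d^2\}\le r$. Then $Q\ge S'\ge r'd^2$, and the two lemmas give $32Q\ge\beta n(n-r')$. Adding,
$$33Q\ \ge\ \beta n(n-r)+\beta n(r-r')+r'd^2\ \ge\ \beta n(n-r)+r\min\{d^2,\beta n\}.\qquad∎$$

## D Lower Bound for General Algorithms

### D.1 Two General Lemmas

Select $p$ entries of $g$. Let $J(x)$ be the vector of their partial derivatives in $u$, followed by a coordinate equal to $1$. It does not depend on $u$, because $g$ is linear in $u$.

**Lemma D.1.** *Let $C(x)=\Pi(x)J(x)$, where the matrix $\Pi$ is smooth on an open set of full measure. Fix an algorithm. For almost every $x$, there are a set $\Xi$ of at most $\min\{5T,14pMQ\}$ reals and matrices $B,W$ such that:*

- *$W$ has $S$ columns, and $\operatorname{im}(DC(x)-B)\subseteq\operatorname{im}W$;*
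- *the entries of $B$ and $W$ lie in the field generated by $\Xi$ and the entries of $\Pi(x)$, $D\Pi(x)$ and $D\chi(x)$.*

*Proof.* For each program $\Phi$, form $J_\Phi$ from $\Phi$ as $J$ was formed from $g$. Put
$$\Psi(x,u,t)=\Pi(x)\,J_\Phi(\chi(x),t,u).$$
Apply Lemma A.2 to $\Psi(x,u,t)-C(x)$, with $y=(x,u)$. By countability and Fubini's theorem, for almost every $x$ its conclusion holds for almost every $u$ and all programs.

Fix such an $x$, and choose such a $u$ that also satisfies Lemma A.3. For the selected program, $\Psi(x,u,\tau(x))=C(x)$. Take $B=\partial_x\Psi$ and $W=\partial_t\Psi$ at this point. Lemma A.2 gives the inclusion, and Lemma A.4 gives $\Xi$. ∎

**Lemma D.2.** *Let $F\subseteq\mathbb R$ be a field, let $\kappa\ge0$, and let $\Delta_{ij}\in F^{m\times k}$ for $i,j\in[n]$. For an $n\times n$ matrix $z$, let $\Delta(z)$ be the $nm\times k$ matrix whose $i$-th block is $\sum_jz_{ij}\Delta_{ij}$. Let $f\in\mathbb R^{n\times n}$. Assume:*

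1. *For each $i$ and each nonzero $\lambda\in F^m$, the vectors $\lambda^\top\Delta_{i1},\dots,\lambda^\top\Delta_{in}$ have rank at least $n-\kappa$.*
2. *There are matrices $B,W$ over $F$ such that $W$ has $S$ columns and $\operatorname{im}(\Delta(f)-B)\subseteq\operatorname{im}W$.*

*Then $\operatorname{trdeg}_FF(f)\le n(S/m+\kappa)$.*

*Proof.* Let $\mathcal U\subseteq F^{nm}$ be the column space of $W$, and put
$$\mathcal Z=\{z\in F^{n\times n}:\operatorname{im}\Delta(z)\subseteq\mathcal U\}.$$
Assumption 2 says that $f$ solves a linear system over $F$ whose homogeneous solution space is $\mathcal Z$. Hence $\operatorname{trdeg}_FF(f)\le\dim\mathcal Z$.

Let $\mathcal U_i\subseteq F^m$ consist of the $i$-th blocks of those vectors in $\mathcal U$ whose first $i-1$ blocks vanish. Let $\mathcal Z_i\subseteq F^n$ consist of the $i$-th rows of those matrices in $\mathcal Z$ whose first $i-1$ rows vanish. Then
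$$\sum_i\dim\mathcal U_i=\dim\mathcal U\le S,\qquad\sum_i\dim\mathcal Z_i=\dim\mathcal Z.$$

At most $S/m$ indices have $\mathcal U_i=F^m$. For these we use $\dim\mathcal Z_i\le n$.

For any other $i$, choose a nonzero $\lambda$ that annihilates $\mathcal U_i$. If the first $i-1$ rows of $z\in\mathcal Z$ vanish, then so do the first $i-1$ blocks of $\Delta(z)$. The columns of its $i$-th block therefore lie in $\mathcal U_i$, which gives $\sum_jz_{ij}\lambda^\top\Delta_{ij}=0$. By Assumption 1, $\dim\mathcal Z_i\le\kappa$. Summing over $i$ proves the lemma. ∎

### D.2 Proof of Theorem 4.3

Select the $p=d$ entries of the first row of $g$, and let $C=(C_1,\dots,C_n)$. By (2), $C=\Pi J$, where the entries of $\Pi$ are rational functions of $x$ over $\mathbb Q$. Take a generic $x$ for which Lemma D.1 holds, and put
$$F=\mathbb Q(x,\bar k_1,\dots,\bar k_n,\Xi).$$

Keep only the columns of $DC$ and $B$ that correspond to $A_3$. The derivative of $C_i$ in a direction $(\dot w_1,\dots,\dot w_n)$ is $\sum_jf_{ij}\Delta_{ij}(\dot w)$, where
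$$\Delta_{ij}(\dot w)=(k_j-\bar k_i)\,\dot w_j^\top.$$
These linear maps are defined over $F$. So Assumption 2 of Lemma D.2 holds, with $m=d^2$.

Let $\lambda$ be a nonzero $d\times d$ matrix. Pairing it with $\Delta_{ij}$ gives the functional $(k_j-\bar k_i)^\top\lambda\,\dot w_j$. For different $j$, these functionals involve disjoint variables. The $j$-th one vanishes only if $k_j$ lies in the proper affine subspace $\bar k_i+\ker\lambda^\top$. Any $d+1$ generic keys are affinely independent, so at most $d$ of the functionals vanish. Thus Assumption 1 holds with $\kappa=d$.

Lemmas A.1 and D.2 now give
$$n(n-1)\le\operatorname{trdeg}_{\mathbb Q(x)}F(f)\le nd+|\Xi|+n(S/d^2+d).$$
Rearranging proves the theorem. ∎

## E Deep Self-Attention

### E.1 Intermediate Variables and the Upper Bound

Put $q_i^\ell=X_\ell^\top a_i^{\ell-1}$. Let $\mu_i^\ell$ and $\Sigma_i^\ell$ be the mean and covariance of the vectors $a_j^{\ell-1}$ under the weights $f_{ij}^\ell$. Then $a_i^\ell=a_i^{\ell-1}+Y_\ell^\top\mu_i^\ell$, and (1) gives
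$$\delta\mu_i^\ell=\Sigma_i^\ell\,\delta q_i^\ell+\sum_jf_{ij}^\ell\big(I+(a_j^{\ell-1}-\mu_i^\ell)(q_i^\ell)^\top\big)\delta a_j^{\ell-1}.\tag{3}$$
In particular,
$$\partial a_i^\ell/\partial(X_\ell)_{\alpha\gamma}=a_{i\alpha}^{\ell-1}\,Y_\ell^\top\Sigma_i^\ell e_\gamma.\tag{4}$$

From now on, $f,s,q,\mu,\Sigma$ without superscripts refer to layer $L$. Let $\theta$ range over the $(L-1)d^2$ entries of $X_1,\dots,X_{L-1}$. Define
$$b_j=a_j^{L-1},\qquad\psi_{j\theta}=\partial_\theta b_j,\qquad v_{i\theta}=\sum_jf_{ij}\big(I+(b_j-\mu_i)q_i^\top\big)\psi_{j\theta}.$$
By (3),
$$\partial_\theta a_i^L=\psi_{i\theta}+Y_L^\top(\Sigma_iX_L^\top\psi_{i\theta}+v_{i\theta}).\tag{5}$$

*Proof of the upper bound in Theorem 4.4.* Save the symmetric matrices $\Sigma_i$ and the vectors $\partial_\theta a_i^L$. This takes $nm$ words. The entry of $g$ for $\theta$ is $\sum_iu_i^\top\partial_\theta a_i^L$. By (4), the gradient for $X_L$ is $\sum_ib_i(\Sigma_iY_Lu_i)^\top$. Evaluating these formulas takes $O(nm)$ gates and I/Os. ∎

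### E.2 The Rank Condition

Assume $n>5m$, since otherwise the lower bound is trivial. Put
$$C_i=(\Sigma_i,(v_{i\theta})_\theta)\in\mathbb R^m,\qquad\rho_{i\theta}=\sum_jf_{ij}\,q_i^\top\psi_{j\theta}.$$
Call $\mu_i$, $(\rho_{i\theta})_\theta$ and $C_i$ the *statistics of row $i$*. They consist of $d+(L-1)d^2+m\le2m-1$ numbers. Define $\eta_{ij}\in\mathbb R^m$ by
$$\eta_{ij}=\Big((b_j-\mu_i)(b_j-\mu_i)^\top,\ \big(\psi_{j\theta}+(b_j-\mu_i)(q_i^\top\psi_{j\theta}-\rho_{i\theta})\big)_\theta\Big)-C_i.$$
Then $\sum_jf_{ij}\eta_{ij}=0$ identically.

Apply a *token derivative* $\delta$, meaning a derivative with respect to an entry of $A^0$, to this identity. The terms containing $\delta\mu_i$ or $\delta\rho_{i\theta}$ have weighted sum zero. Using (1), we obtain
$$\delta C_i=\sum_jf_{ij}\Delta_{ij}(\delta),\qquad\Delta_{ij}(\delta):=\delta'\eta_{ij}+\eta_{ij}\,\delta s_{ij},\tag{6}$$
where $\delta'$ differentiates $b_j,q_i,\psi_{j\theta}$ and holds the row statistics fixed. Let $\Delta_{ij}$ be the $m\times nd$ matrix with columns $\Delta_{ij}(\delta)$.

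By (1), the ring generated over $\mathbb Q$ by $x,f^1,\dots,f^\ell$ is closed under partial derivatives, for each $\ell$. So the entries of $\Delta_{ij}$ are polynomials over $\mathbb Q$ in $x,f^1,\dots,f^{L-1}$ and the statistics of row $i$.

**Lemma E.1.** *For generic $x$, every $i$ and every nonzero $\lambda\in\mathbb C^m$, the $n\times nd$ matrix with rows $\lambda^\top\Delta_{ij}$ has rank at least $n-3m$.*

*Proof.* Fix $i$.

**Reduction to one formal point.** Let $\mathcal V$ be the complex affine space of tuples $(x,f^1,\dots,f^L)$ subject only to the rows of each $f^\ell$ summing to $1$. By Lemma A.1, the ring of functions generated by $x,f^1,\dots,f^L$ is the coordinate ring $\mathbb Q[\mathcal V]$. Hence all the quantities above, and their derivatives, are polynomials on $\mathcal V$. We may evaluate them at any point of $\mathcal V$, even where $f^\ell$ is not the softmax of $s^\ell$.

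Call a point of $\mathcal V$ *bad* if some nonzero $\lambda$ makes all minors of order $n-3m$ vanish. These minors are homogeneous in $\lambda$. By the main theorem of elimination theory [CLO15, Chapter 8, §5], the bad points are the common zeros of a family of polynomials over $\mathbb Q$. A generic input gives a point of $\mathcal V$ at which no nonzero element of $\mathbb Q[\mathcal V]$ vanishes. So it suffices to exhibit one point of $\mathcal V$ that is not bad.

**The point.** Set $X_\ell=0$ for $\ell<L$, and set $X_L=Y_1=\dots=Y_L=I$.

Choose $\mathcal J\subseteq[n]\setminus\{i\}$ of size $\binom{d+2}2\le2m$. Let $(a_j^0)_{j\in\mathcal J}$ list the nonnegative integer vectors with coordinate sum at most $2$, and let $j_0$ index the zero vector. Polynomials of degree at most $2$ interpolate uniquely on these points. Therefore every vector and every symmetric matrix occur together as the mean and covariance of signed weights on $\mathcal J$ with sum $1$.

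Set $a_i^0=e_1$. In every layer, let each row indexed by $\mathcal J\cup\{i\}$ put all its weight on $j_0$. For these indices $j$, we then have $a_j^\ell=a_j^0$ and $\Sigma_j^\ell=0$ for all $\ell$.

Call the other indices *free*, and let their rows be supported on $\mathcal J$ in every layer. For each free $j$, we can independently prescribe
$$\zeta_j=(a_j^0,\dots,a_j^{L-1},\Sigma_j^1,\dots,\Sigma_j^{L-1}).$$
We fix these values at the end.

**Derivatives at the point.** Let $\mathcal I$ be the ideal generated by the entries of $X_\ell$ and $Y_\ell-I$ for $\ell<L$. It vanishes at our point, and token derivatives preserve it. For $\ell<L$ we have $s^\ell\equiv0$ modulo $\mathcal I$, so $\delta f^\ell\equiv0$ for every token derivative $\delta$. For $\theta=(X_\ell)_{\alpha\gamma}$, equations (3) and (4) give
$$\psi_{j\theta}\equiv\sum_{j'}\big[(I+f^{L-1})\cdots(I+f^{\ell+1})\big]_{jj'}\;a_{j'\alpha}^{\ell-1}\,\Sigma_{j'}^\ell e_\gamma\pmod{\mathcal I}.\tag{7}$$

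For a free index $k$, let $\delta_k=\partial/\partial a_{k1}^0$. At our point, column $k$ of each $f^\ell$ is zero. Hence, for all $j$ and all $\ell<L$,
$$\delta_ka_j^\ell=\mathbf 1[j=k]\,e_1,\qquad\delta_k\Sigma_j^\ell=0.$$
The matrix in (7) differs from $I$ only in the columns $j'\in\mathcal J$, where $\Sigma_{j'}^\ell=0$. Evaluating (7) and its $\delta_k$-derivative at the point gives
$$\psi_{j\theta}=a_{j\alpha}^{\ell-1}\Sigma_j^\ell e_\gamma,\qquad\delta_k\psi_{j\theta}=\mathbf 1[j=k]\,\mathbf 1[\alpha=1]\,\Sigma_j^\ell e_\gamma.$$
In particular $b_{j_0}=0$ and $\psi_{j_0\theta}=0$, so all the statistics of row $i$ vanish. Also $q_i=e_1$, $\delta_kq_i=0$ and $\delta_ks_{ij}=\mathbf 1[j=k]$.

**A diagonal submatrix.** Write $\lambda$ as a symmetric matrix $\Lambda$ together with vectors $\lambda_{\ell\alpha\gamma}\in\mathbb C^d$. In variables $\zeta=(a^0,\dots,a^{L-1},\Sigma^1,\dots,\Sigma^{L-1})$, with $b=a^{L-1}$, define
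$$H_\lambda(\zeta)=b^\top\Lambda b+\sum_{\ell=1}^{L-1}\sum_{\alpha,\gamma}a_\alpha^{\ell-1}\,\lambda_{\ell\alpha\gamma}^\top(I+be_1^\top)\Sigma^\ell e_\gamma,\qquad\partial_*=\sum_{\ell=0}^{L-1}\frac{\partial}{\partial a_1^\ell}.$$
Substituting the preceding values into (6) shows that, for free $j$ and $k$,
$$\lambda^\top\Delta_{ij}(\delta_k)=\mathbf 1[j=k]\,(H_\lambda+\partial_*H_\lambda)(\zeta_j).\tag{8}$$

The map $\lambda\mapsto H_\lambda$ is injective. The terms involving no $\Sigma^\ell$ determine $\Lambda$, and the coefficient of $a_\alpha^{\ell-1}b_c\Sigma_{1\gamma}^\ell$ is the $c$-th coordinate of $\lambda_{\ell\alpha\gamma}$. The operator $1+\partial_*$ is injective as well, because $\partial_*$ lowers degree.

So the polynomials $H_\lambda+\partial_*H_\lambda$ form a space of dimension $m$. Evaluating a basis of this space at $m$ variable points gives a determinant that is not identically zero. Choose the $\zeta_j$ so that this determinant is nonzero for every $m$ distinct free indices. Then, for every $\lambda\ne0$, at most $m-1$ diagonal entries in (8) vanish. The rank is at least
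$$(n-|\mathcal J|-1)-(m-1)\ge n-3m.$$
Thus the point is not bad. ∎

### E.3 Proof of the Lower Bound in Theorem 4.4

Select all $p=Ld^2$ entries of $g$. Then $J$ lists the derivatives of the vectors $a_i^L$ with respect to $X_1,\dots,X_L$. Whenever $Y_L$ is invertible and all $b_{i1}\ne0$, we can solve (4) for $\Sigma_i$ and then (5) for $v_{i\theta}$. So $C=(C_1,\dots,C_n)$ equals $\Pi J$ on an open set of full measure. The entries of $\Pi$, $D\Pi$ and $D\chi$ are rational functions of $x,f^1,\dots,f^{L-1}$ over $\mathbb Q$.

Take a generic $x$ for which Lemma D.1 holds. Let $K=\mathbb Q(x,f^1,\dots,f^{L-1})$. Let $F$ be generated over $K$ by $\Xi$ and the statistics of all rows.

Keep only the columns of $DC$ and $B$ that correspond to $A^0$. By (6), Assumption 2 of Lemma D.2 holds. By Lemma E.1, Assumption 1 holds with $\kappa=3m$. By Lemma A.1, the last attention matrix $f$ has transcendence degree $n(n-1)$ over $K$. Therefore
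$$n(n-1)\le\operatorname{trdeg}_KF(f)\le n(2m-1)+|\Xi|+n(S/m+3m).$$
Hence $\min\{5T,14Ld^2MQ\}\ge|\Xi|\ge n(n-S/m-5m)$. ∎
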